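# A SHORT PROOF OF NORMAL FORM PERFECTION FOR SEQUENCE FORM PIVOTING

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the perfection theorem for the pivoting algorithm of von Stengel, van den Elzen, and Talman. In a finite extensive two-person game with perfect recall, any output reached from a completely mixed starting vector is a normal form perfect equilibrium. This is read off the last pivoting step, however ties are broken. Termination is proved for every such game and every starting vector, using the lexicographic rule that ranks the initial basic slack variables first. If these slacks are positive, any lexicographic rule will do. An example shows that in general the order cannot be arbitrary.

**Keywords:** Complementary pivoting, extensive game, lexicographic rule, perfect equilibrium, sequence form.

## 1. Introduction

This paper simplifies the proof of the main theorem of von Stengel, van den Elzen, and Talman (2002), cited below as SET with the numbering of their manuscript of July 2000. Their Theorem 5.1 concerns a pivoting algorithm for extensive two-person games with perfect recall. It asserts that a completely mixed starting vector leads to a normal form perfect equilibrium.

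The proof of perfection given here looks at two basic solutions only. The last one is the output. The one before it supplies a completely mixed strategy pair to which the output is also a best response. Mixing the two pairs gives explicit equilibria of perturbed games, as the definition of perfection demands. No path has to be translated into mixed strategies, and no characterization of Nash or perfect equilibria is needed.

The theorem also asserts that there is an output. SET break ties lexicographically without fixing the order, and exclude rays on the ground that the strategy space is bounded. That ground is insufficient because the dual variables are unbounded, and a badly chosen order can indeed end in a ray. One orthogonality relation proves termination under a condition on the rule that can be met for every game, starting vector, and initial basis. No genericity assumption is made.

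The algorithm is a case of the method of Lemke (1965). Its normal form version is due to van den Elzen and Talman (1991). The sequence form is due to Romanovskii (1962), Koller and Megiddo (1992), and von Stengel (1996), and was combined with Lemke's method by Koller, Megiddo, and von Stengel (1996). The idea of using complementarity on the final segment comes from SET and their normal form predecessor. The mixing step is the elementary part of the proof that undominated equilibria of bimatrix games are perfect (van Damme, 1987, Theorem 3.2.2). Lexicographic perturbation goes back to Charnes (1952); for Lemke's method see Eaves (1971).

Sections 2 and 3 define the sequence form and the algorithm. Section 4 contains the example, on which the proof does not depend. Section 5 proves perfection and Section 6 termination. Section 7 compares the argument with earlier ones.

## 2. The sequence form

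Consider a finite extensive two-person game, possibly with chance moves. By perfect recall, all nodes of an information set $h$ are preceded by the same sequence $\sigma_h$ of choices of the player who moves there. The set $S_i$ of *sequences* of player $i$ consists of $\emptyset$ and all $\sigma_hc$, where $c$ is a choice at one of his information sets $h$.

The *realization plan* of a mixed strategy of player 1 is the vector $x$ in which $x_\sigma$ is the probability of drawing a pure strategy that prescribes all choices in $\sigma$. It depends linearly on the mixed strategy and satisfies

$$x_\emptyset=1,\qquad \sum_{c\text{ at }h}x_{\sigma_hc}-x_{\sigma_h}=0\quad\text{for each information set }h\text{ of player 1}.$$

Write these equations as $Ex=e$, and those of player 2 as $Fy=f$. Let

$$X=\{x\ge0\mid Ex=e\},\qquad Y=\{y\ge0\mid Fy=f\}.$$

A leaf with sequences $\sigma,\tau$ is reached with probability $x_\sigma y_\tau$ times a constant due to chance. The expected payoffs are therefore $x^\top Ay$ and $x^\top By$ for fixed matrices $A$ and $B$. The following construction goes back to Kuhn (1953).

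**Lemma 2.1:** *Every $x\in X$ is the realization plan of a mixed strategy, which can be taken completely mixed if $x>0$. The same holds for $Y$.*

**Proof:** Independently at each $h$, choose $c$ with probability $x_{\sigma_hc}/x_{\sigma_h}$, or uniformly if $x_{\sigma_h}=0$. The choices in a sequence belong to distinct information sets. So by induction on its length, $\sigma$ is prescribed with probability $x_\sigma$. If $x>0$, every pure strategy has positive probability. ∎

A *perturbed game* is the normal form in which each pure strategy must be played with at least some given positive probability, where these minima sum to less than one for each player. A mixed strategy pair is *normal form perfect* if it is a limit of equilibria of perturbed games whose minimum probabilities tend to zero (Selten, 1975).

## 3. The algorithm

Fix a *starting vector* $(p,q)\in X\times Y$. It is *completely mixed* if $p>0$ and $q>0$. The algorithm operates on the $n$ equations

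$$\begin{aligned}Ex+ez_0&=e,&\qquad r&=E^\top u-A(y+qz_0),\\ Fy+fz_0&=f,& s&=F^\top v-B^\top(x+pz_0).\end{aligned}\tag{3.1}$$

Here $u,v$ are free, and the other variables obey

$$x,\,y,\,r,\,s,\,z_0\ge0,\qquad x^\top r=0,\qquad y^\top s=0.\tag{3.2}$$

The components of $r$ and $s$ are the *slacks*. The pairs $(x_\sigma,r_\sigma)$ and $(y_\sigma,s_\sigma)$ are *complementary*.

Let $J\subseteq S_1$ be any optimal basis for maximizing $x^\top Aq$ over $X$. This means that:

- the submatrix $E_J$ of columns in $J$ is invertible;
- the solution $a$ of $Ea=e$ that vanishes outside $J$ is nonnegative;
- the vector $E^\top u-Aq$ is nonnegative when $u$ is chosen to make it vanish on $J$.

Backward induction against $q$ gives such a set, namely $\emptyset$ together with one best sequence $\sigma_hc$ for each $h$. Define $K\subseteq S_2$ and $b\in Y$ likewise for player 2 against $p$.

Set $x,y$ to zero outside $J,K$, and $r,s$ to zero on $J,K$. The remaining $n+1$ variables in (3.1) then describe a line, the *initial line*, on which $x=(1-z_0)a$ and $y=(1-z_0)b$. Omitting a component of $x$ or $y$ from these variables leaves a basis exactly when that component is positive in $a$ or $b$. For example, $x_\emptyset$ can be omitted.

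**Algorithm 3.1** (SET, Algorithm 3.3):

(a) Start at such a basis, where $z_0=1$. The omitted variable is the first entering variable.

(b) Increase the entering variable, with the other nonbasic variables at zero, as far as nonnegativity permits. A basic variable that blocks the increase leaves, and its complement enters next. Repeat. The free variables never leave.

(c) In the first step in which $z_0$ reaches zero, let $z_0$ leave, and output $(x,y)$.

In every step, the basic variables together with the entering variable are $z_0,u,v$ and exactly one member of each complementary pair. The other member is zero throughout the step. The feasible solutions with these zeros form the *edge* of that step. If nothing blocks the increase, the edge is a *ray* and the algorithm fails.

A *lexicographic rule* breaks ties in (b) as follows. Write (3.1) with all variables on the left, and add $Q(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^\top$ to the right-hand side. Here $Q$ is an invertible matrix for which the initial basis stays feasible for small $\varepsilon>0$. In any basis, each basic variable is then a nonzero polynomial in $\varepsilon$. Hence, for all small $\varepsilon>0$, no basic variable vanishes, and the leaving variable is unique and independent of $\varepsilon$. The rule selects this variable, which is also a valid choice at $\varepsilon=0$.

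Denote the initial basic solution of the perturbed system by $(u^0,v^0,x^0,y^0,r^0,s^0)$ and $z_0=\zeta$. Let $\theta$ be the sum of all components of $x^0$ and $y^0$. Then $\theta>0$, since $x_\emptyset$ or $y_\emptyset$ is basic. As $\varepsilon\to0$, one has $\theta\to0$ and $\zeta\to1$. Call the rule *admissible* if

$$\theta=o(r^0_\sigma)\ \text{ for all }\sigma\notin J,\qquad \theta=o(s^0_\sigma)\ \text{ for all }\sigma\notin K.\tag{3.3}$$

An admissible rule always exists. Take for $Q$ the initial basis matrix with its $k$ slack columns first. This adds $\varepsilon^i$ to the $i$th basic variable, so each basic slack is at least $\varepsilon^k$, whereas $\theta=O(\varepsilon^{k+1})$. If the initial basic slacks are positive already at $\varepsilon=0$, then every lexicographic rule is admissible.

## 4. Illustration of the tie-breaking rule

The following example shows that (3.3) cannot simply be dropped. Each player chooses 1, 2, or 3 without seeing the other's choice. Player 1 has the payoff matrix

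$$\begin{pmatrix}0&0&0\\1&2&-3\\-1&-1&-1\end{pmatrix},$$

and player 2 has its transpose. Let $p,q$ be uniform, let $J=K=\{\emptyset,1\}$, and omit $x_\emptyset$. While the nonbasic variables $r_\emptyset,r_1,s_\emptyset,s_1,x_3,y_3$ are zero, (3.1) gives $u=v=0$, $r_3=s_3=1$, and

$$\begin{aligned}z_0&=1-x_\emptyset,&\quad x_1&=x_\emptyset-x_2,&\quad r_2&=-x_\emptyset-y_2,\\ y_\emptyset&=x_\emptyset,& y_1&=x_\emptyset-y_2,& s_2&=-x_\emptyset-x_2.\end{aligned}$$

Take for $Q$ the initial basis matrix with the columns of $r_2,s_2$ last. This adds $\varepsilon^{11}$ to $r_2$, $\varepsilon^{12}$ to $s_2$, and at least $\varepsilon^{10}$ to each other basic variable. The steps are:

1. $x_\emptyset$ enters, and $s_2$ leaves at $x_\emptyset=\varepsilon^{12}$.
2. $y_2$ enters, and $r_2$ leaves at $y_2=\varepsilon^{11}-\varepsilon^{12}$.
3. $x_2$ enters, and $x_\emptyset$ leaves at $x_2=\varepsilon^{12}$.
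4. $r_\emptyset$ enters. Only the first component of $u$ changes with it, so this edge is a ray.

In the unperturbed system, $z_0=1$ and $x=y=0$ throughout. The run fails without leaving the strategy space. The example concerns the algorithm as stated, and no claim is made about the particular initialization in the program of SET.

## 5. Perfect equilibria

**Theorem 5.1:** *Consider a finite extensive two-person game with perfect recall and a completely mixed starting vector. With any admissible lexicographic rule, Algorithm 3.1 produces an output. With any tie-breaking rule, an output $(x^*,y^*)$ belongs to $X\times Y$, and every mixed strategy pair with these realization plans is a normal form perfect equilibrium.*

**Proof:** Termination is Lemma 6.2 below. Write the solution before the last step without stars, and the solution after it with stars. Since $z_0^*=0$, the output lies in $X\times Y$. Since $z_0>0$, the vectors $\bar x=x+pz_0$ and $\bar y=y+qz_0$ are positive elements of $X$ and $Y$. By (3.1), every $x'\in X$ satisfies

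$$x'^\top A\bar y=e^\top u-x'^\top r,\qquad x'^\top Ay^*=e^\top u^*-x'^\top r^*.\tag{5.1}$$

The subtracted terms are nonnegative. Both vanish for $x'=x^*$, because one member of each complementary pair is zero throughout the step. So $x^*$ is a best response to both $\bar y$ and $y^*$. Likewise, $y^*$ is a best response to both $\bar x$ and $x^*$.

Let $\mu^*,\nu^*$ be mixed strategies with realization plans $x^*,y^*$. By Lemma 2.1, there are completely mixed $\bar\mu,\bar\nu$ with realization plans $\bar x,\bar y$. For $0<\delta<1$, take $\delta\bar\mu$ and $\delta\bar\nu$ as minimum probabilities. The strategy pairs of this perturbed game are exactly

$$\big((1-\delta)\mu+\delta\bar\mu,\ \ (1-\delta)\nu+\delta\bar\nu\big)$$

for arbitrary mixed strategies $\mu,\nu$. Taking $\mu=\mu^*$ and $\nu=\nu^*$ gives an equilibrium, since a best response to two strategies is a best response to their mixtures. These equilibria tend to $(\mu^*,\nu^*)$ as $\delta\to0$. ∎

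## 6. Degeneracy and termination

In this section the starting vector is arbitrary, the rule is admissible, and $\varepsilon>0$ is sufficiently small. A *solution* satisfies the perturbed equations (3.1) and the conditions (3.2). Its *depth* is $t=\zeta-z_0$. The next lemma shows that the first step crosses a depth to which no other edge can return.

**Lemma 6.1:** *There is exactly one solution of depth $\theta$. It lies in the interior of the first edge and on no other edge. The solutions of depth at least $\theta$ form a bounded set.*

**Proof:** All constants implicit in $O(\cdot)$ are independent of $\varepsilon$. On the perturbed initial line,

$$x=x^0+ta,\qquad y=y^0+tb,\qquad r=r^0+O(t),\qquad s=s^0+O(t).$$

At $t=\theta$, condition (3.3) shows that $z_0$ and one member of every complementary pair are positive. So this point is interior to the first edge and lies on no other edge.

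Now take any solution of depth $t\ge\theta$. The vector $x'=x^0+ta$ is positive on $J$, is zero elsewhere, and satisfies $Ex'=Ex$. Thus $Ex=O(t)$. Since $x_\emptyset$ is an entry of $Ex$ and $0\le x_{\sigma_hc}\le x_{\sigma_h}+(Ex)_h$, it follows that $x=O(t)$. Similarly, $y=O(t)$.

Let $P$ be the linear map that subtracts from a vector the unique combination of rows of $E$ agreeing with it on $J$. Then $PE^\top=0$ and $Pr^0=r^0$. The vector $r'=Pr$ vanishes on $J$, and subtracting the equations for $r$ and $r^0$ gives

$$r'=r^0-PA(y-y^0-tq)=r^0+O(t).$$

Now $x'-x$ lies in the kernel of $E$ and $r-r'$ in its row space, so they are orthogonal. Since $x^\top r=0$ and $x'^\top r'=0$, this says

$$x'^\top r+x^\top r'=0.\tag{6.1}$$

If $t=\theta$, then $r'$ is positive outside $J$ by (3.3). Both terms in (6.1) are then nonnegative and hence zero. So $r$ vanishes on $J$, and $x$ vanishes outside $J$. The same argument applies to player 2. The solution therefore lies on the initial line, which proves uniqueness.

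For boundedness, fix $\varepsilon$. Since $t\le\zeta$, the vectors $x,y,r'$ are bounded, and by (6.1) so is $x'^\top r$. Since $r\ge0$ and $x'\ge x^0+\theta a$, which is positive on $J$, the components of $r$ on $J$ are bounded. As $E_J$ is invertible, $u$ is bounded, and then so is all of $r$. The same holds for $v$ and $s$. ∎

**Lemma 6.2:** *With an admissible lexicographic rule, Algorithm 3.1 reaches (c) after finitely many steps, from any starting vector.*

**Proof:** Follow the steps in the perturbed system. Until $z_0$ leaves, each basis omits both members of exactly one complementary pair, and so is an endpoint of exactly two edges. The algorithm arrives along one and departs along the other. Hence no basis or edge is repeated unless the path first returns to the initial basis (this is the argument of Lemke, 1965).

The first edge is bounded because $z_0\ge0$. By Lemma 6.1, it ends at a depth greater than $\theta$, and no other edge meets depth $\theta$. The path therefore stays at depths greater than $\theta$. So it cannot return to the initial basis, which has depth zero, and by Lemma 6.1 it contains no ray. There are finitely many bases, so $z_0$ eventually leaves.

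At $\varepsilon=0$ the same bases are feasible, and the last has $z_0=0$. Thus (c) applies in that step or earlier. ∎

## 7. Comparison with other proofs

SET reach perfection in four stages:

1. They characterize equilibria by linear programming duality.
2. They rescale the points of the computed path to obtain best responses.
3. They lift the path, segment by segment, to mixed strategies.
4. They apply Theorem 7 of Selten (1975), a characterization of perfect equilibria.

Here the first two stages are replaced by (5.1), which is weak duality at two points. The third reduces to applying Lemma 2.1 at those points. The fourth disappears, because the perturbed games are written down. The route through undominated strategies (van Damme, 1987) would use a further characterization, which rests on a separation argument that is not needed here.

Section 6 is longer than the corresponding remark in SET, because by Section 4 that remark does not establish termination. Its relation (6.1) adapts the standard proof that positive reduced costs make the optimum of a linear program unique.

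Later work concerns other algorithms. Miltersen and Sørensen (2010) compute quasi-perfect equilibria by pivoting in a perturbed game. Hou, Cao, Dang, and Wang (2025) characterize normal form perfection in the sequence form for any number of players, and follow a smooth path. The proof in Section 5 is specific to two players, since it uses that each payoff is linear in the strategy of a single opponent.
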